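\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{times}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\lessapprox}

\newtheorem{thm}{Theorem}
\newtheorem{defi}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{\Large Optimal Control-Variates for the \textit{Tug-of-War} sketch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pratap, Verma and Kulkarni reduced the variance of the \textit{Tug-of-War} estimate of $\F_2$ with a control variate tuned by the stream length $\F_1$. They asked whether a better control variate exists, and what can be done for other moments and other algorithms. We answer these questions, up to polylogarithmic factors in memory, for every statistic $\sum_i h(f_i)$ of one or several turnstile streams. The answer is an inequality that measures how much the statistic can change when a few frequencies are altered and $\F_1$ stays fixed. Every solution $(N,G,c)$ of the inequality yields an unbiased control-variate estimator with memory about $\sum_iN(f_i-c)^2$ and variance about $\sum_iG(f_i)^2$. Conversely, every unbiased streaming estimator, linear or not, yields a solution that is as good. This determines the least possible variance for each distribution of frequencies and for each convex family of distributions. It also determines the least mean squared error of biased estimators. As one application, we estimate $\F_2$ with $\tilde O(k)$ bits and variance $\F_2(\F_2-\F_1^2/\F_0)/k+O(1)$ without knowing which items occur, and we show that this is optimal.
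\end{abstract}

\section{Introduction}
Network monitors and database systems often keep only a small \textit{sketch} of a stream of updates and answer queries from it afterwards. The memory that a sketch needs for a given accuracy is governed by the variance of its estimate. Worst-case bounds can be very pessimistic about this variance when the frequencies have some regularity.

We consider $d$ streams over a universe $[n]$, with insertions and deletions. Item $i$ ends with a vector of frequencies $f_i$ in a set $\cX\subseteq\{-M,\ldots,M\}^d$. Given $h:\cX\to\R$, the task is to estimate
\[
H(f)=\sum_{i=1}^n h(f_i).
\]
For $d=1$ this includes the moments $\F_p=\sum_i f_i^p$ and the number of distinct items $\F_0$ (we set $0^0=0$). For $d=2$ and $h(x)=x_1x_2$ it is the inner product of two frequency vectors.

The Tug-of-War sketch of Alon, Matias and Szegedy~\cite{AMS} estimates $\F_2$ from $k$ counters with variance at most $2\F_2^2/k$. Pratap, Verma and Kulkarni~\cite{PVK} lowered this variance with a control variate. They left three questions open: to treat $\F_0$ and the higher moments, to find a better control variate, and to reduce the variance of other streaming algorithms. All three are instances of one problem. \textit{Given what we know about the frequencies, how small can the variance of a $k$-bit estimator be?}

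\subsection{Our approach -- a control variate at every scale:}
The sum of the frequencies in any prescribed set of items can be maintained exactly. A change of frequencies that alters such a sum is therefore easy to notice. The changes that matter are those which preserve it.

\begin{defi}[Exchange and certificate]\label{def:cert}
An \emph{exchange} is a finite list of pairs $(x_j,x_j')\in\cX^2$ with $\sum_jx_j=\sum_jx_j'$. A \emph{gauge} is a function $N:\Z^d\to[0,\infty)$ with $N(0)=0$, $N(-u)=N(u)$ and $N(u+v)\le N(u)+N(v)$. Given a gauge $N$ and a function $G:\cX\to[0,\infty]$, an exchange has
\[
\mathrm{gain}=\sum_j\big(h(x_j)-h(x_j')\big),\qquad
\mathrm{length}=\sum_jN(x_j-x_j'),\qquad
\mathrm{weight}=\sum_j\big(G(x_j)+G(x_j')\big).
\]
The pair $(N,G)$ is \emph{admissible} for $h$ if every exchange of length less than $1$ and finite weight satisfies
\begin{equation}\label{eq:cert}
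|\mathrm{gain}|\le \mathrm{length}\times\mathrm{weight}.
\end{equation}
A \emph{certificate} $(N,G,c)$ is an admissible pair together with a point $c\in\cX$ such that $G(c)=0$.
\end{defi}

Here $N(f_i-c)^2$ will be the memory charged to item $i$, and $G(f_i)^2$ the variance charged to it. For example, take $h(x)=x^2$, $c=0$, $N(u)=|u|/s$ and $G(x)=s|x|$. The choice $s^2=\F_2/k$ gives memory $k$ and variance $\F_2^2/k$, as for Tug-of-War. Adding a linear function to $h$ changes no gain, which reflects the use of $\F_1$ as a control variate. Section~\ref{sec:examples} shows that the condition $\sum_jx_j=\sum_jx_j'$ gives much more than this.

To turn a certificate into an estimator, we place the items at the leaves of a random binary tree. A few Tug-of-War counters and partial sums give a rough estimate of $H$ on any subtree. The rough estimate at a node then serves as a control variate for the rough estimates at its children.

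\subsection{Our results:}
Throughout, $L=d\log_2\big(4ndM(1+\|h\|_\infty)\big)$, $k\ge1$, and $C$ denotes a sufficiently large absolute constant. Our first result holds for each individual stream.

\begin{thm}\label{thm:upper}
There is a random linear sketch of $kL^C$ bits, which depends on $h$ only through $L$, with the following property. For every certificate $(N,G,c)$ for $h$, the sketch yields an estimate $T$ such that $\E[T]=H(f)$ for all $f\in\cX^n$, and
\[
\Var[T]\le\sum_{i=1}^nG(f_i)^2+1\qquad\text{whenever}\qquad\sum_{i=1}^n\min\{N(f_i-c)^2,1\}\le k .
\]
Moreover, $|T|\le5n^2\|h\|_\infty$ always.
\end{thm}

We next show that no algorithm does better. Let $\cP$ be a nonempty closed convex family of distributions on $\cX$. It may be a single distribution, or all distributions that obey some moment constraints. For $P\in\cP$, we write $\E_P$ for the expectation when $X,f_1,\ldots,f_n$ are independent with law $P$. Define
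\begin{align*}
V_k(h,\cP)&=\inf\Big\{\sup_{P\in\cP}\E_P\big[(T-H(f))^2\big]:\ T\text{ is an unbiased $k$-bit estimator of }H\Big\},\\
W_k(h,\cP)&=\inf\Big\{\sup_{P\in\cP}n\,\E_P[G(X)^2]:\ (N,G,c)\text{ is a certificate for $h$ with }\sup_{P\in\cP}n\,\E_P[N(X-c)^2]\le k\Big\}.
\end{align*}
The first quantity ranges over all streaming algorithms (Definition~\ref{def:model}). The second involves only functions of a single frequency.

\begin{thm}\label{thm:main}
For all $h$, $\cP$, $n$ and $k$,
\[
W_{Ck}(h,\cP)\le V_k(h,\cP)\qquad\text{and}\qquad V_{kL^C}(h,\cP)\le W_k(h,\cP)+2 .
\]
\end{thm}

Estimators with plug-in coefficients, medians or maximum likelihood are usually biased. It turns out that bias helps only by allowing $h$ to be replaced with an easier function. Let $U_k(h,\cP)$ be the infimum of $\sup_{P\in\cP}\E_P[(T-n\E_P[h(X)])^2]$ over \textit{all} $k$-bit estimators $T$, and let
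\[
B_k(h,\cP)=\inf_{\|g\|_\infty\le5n\|h\|_\infty}\Big\{W_k(g,\cP)+\sup_{P\in\cP}\E_P\Big[\Big(\sum_ig(f_i)-n\E_P[h(X)]\Big)^2\Big]\Big\}.
\]

\begin{thm}\label{thm:biased}
For all $h$, $\cP$, $n$ and $k$, we have $B_{Ck}(h,\cP)\le C\,U_k(h,\cP)$ and $U_{kL^C}(h,\cP)\le B_k(h,\cP)+2$.
\end{thm}

Finally, we give explicit bounds in terms of $\F_0$, $\F_1$ and $\F_2$. For a nonzero vector $f\in\{0,\ldots,M\}^n$, put
\[
\mu=\frac{\F_1}{\F_0},\qquad D=\F_2-\frac{\F_1^2}{\F_0}=\sum_{i:f_i\ne0}(f_i-\mu)^2 .
\]

\begin{thm}\label{thm:flat}
Fix $p\ge0$, and let constants depend on $p$. There is an unbiased estimator $T$ of $\F_p$ that uses $kL^C$ bits, needs no advance information about $f$, and has the following guarantees.
\begin{itemize}
\item If $p=2$, then $\Var[T]\le \F_2D/k+2$.
\item For any $p$, if $D\le\mu^2\F_0/36$, then
$\Var[T]\le\frac{\F_2}{k}\Big(\mu^{2p-4}D+\one[p>2]\sum_{i:f_i\neq0}|f_i-\mu|^{2p-2}\Big)+2$.
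\end{itemize}
Conversely, for $p\neq1$, $0<\delta\le1/3$ and $k\le n/C$, there is a distribution on $\{0,1,2\}^n$ with $\E[\F_2D]\le4\delta n^2$ on which every unbiased $k$-bit estimator of $\F_p$ has average variance $\Omega(\delta n^2/k)$.
\end{thm}

\subsubsection{Comment on the overhead of the estimate:}
The certificate is used only at query time. It may be chosen after the stream has passed, for instance from an independent pilot sketch, and a poor choice introduces no bias. We do not charge for the random hash functions or for computation at query time. Our general decoder is an exhaustive search. We have not optimized the powers of $L$.

\subsubsection{Comment on the variance reduction:}
Since polylogarithmic factors are lost, our results do not address constant-factor gains. The gains they do describe can be polynomially large, even over the estimator of~\cite{PVK}. They can also depend on the arithmetic of the frequencies (Section~\ref{sec:examples}). The lower bounds use streams of polynomial length with deletions, and we do not claim them for algorithms that handle insertions only.

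\medskip\noindent\textbf{Known results on variance and space:}
Known norms improve inner product estimates~\cite{LHC}. Kang \textit{et al.}~\cite{Kang} relate optimal control variates to maximum likelihood for a given sketch, whereas we optimize over all sketches. The worst-case space complexity of $\F_2$ is known~\cite{KNW,BZ,SWZ}. For general sums, Braverman and Ostrovsky~\cite{BO} and Braverman, Chestnut, Woodruff and Yang~\cite{BCWY} decide, for nearly all $h$, whether a relative approximation is possible in small space. The \textsc{ShortLinearCombination} lower bound of~\cite{BCWY} depends on short integer relations among frequencies, and it is the closest precursor of our exchanges. Wang~\cite{Wang} and Pettie and Wang~\cite{PW} estimate many sums from subsampled counters by harmonic methods. Cohen, Geri and Pagh~\cite{CGP} give upper bounds that exploit the distribution of the frequencies. We know of no earlier characterization of the optimal variance for a given distribution of frequencies, even for $\F_2$.

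Our upper bound uses Count-Sketch~\cite{CCF}, subsampling in the manner of Indyk and Woodruff~\cite{IW}, the telescoping sum of multilevel Monte-Carlo~\cite{Giles}, and dissociated sets~\cite{TV}. Inequality~\eqref{eq:cert}, imposed on single pairs, is the definition of Haj{\l}asz's metric gradient~\cite{Haj}. Our lower bound uses Hellinger distance as in~\cite{BJKS} and a random additive mask as in~\cite{HLY}. It is akin to Cram\'er--Rao bounds under communication constraints~\cite{HLPS,BHO}. The role of convexity follows Donoho and Liu~\cite{DL}.

\medskip\noindent\textbf{Organization of the paper:}
Section~\ref{sec:background} fixes the model and recalls the tools we cite. Section~\ref{sec:analysis} proves Theorems~\ref{thm:upper}, \ref{thm:main} and~\ref{thm:flat}. Section~\ref{sec:examples} computes the optimal variance in several examples, and Section~\ref{sec:conclusion} lists open questions. Theorem~\ref{thm:biased} is proved in the Appendix.

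\section{Background}\label{sec:background}

\begin{table}[h]
\centering
\caption{Notations}
\begin{tabular}{ll||ll}
\hline
Frequencies of item $i$ & $f_i\in\cX$ & $\sum_ih(z_i)$ & $H(z)$\\
Certificate & $(N,G,c)$ & $\big(\sum_iG(z_i)^2\big)^{1/2}$ & $\Gamma(z)$\\
$\lceil\log_2n\rceil$ & $J$ & $a\le L^Cb$ for an absolute $C$ & $a\la b$\\
\hline
\end{tabular}
\end{table}

\begin{defi}[$k$-bit estimator]\label{def:model}
A $k$-bit estimator reads the updates once, keeps at most $k$ bits between updates, and has free access to a random seed. It outputs a real number $T$, which has finite variance on every stream. It is \emph{unbiased} if $\E[T]=H(f)$ on every stream whose final vector $f$ lies in $\cX^n$.
\end{defi}

\begin{lem}[\cite{Hoeffding}]\label{lem:chernoff}
Let $S$ be a sum of numbers in $[0,1]$ that are independent, or are drawn without replacement from a fixed list. Then $\E[e^S]\le e^{(e-1)\E[S]}$, and hence $\Pr[S>2\E[S]+t]\le e^{-t}$.
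\end{lem}

\begin{lem}[Minimax theorem~\cite{Sion}]\label{lem:minimax}
Let $\mathcal{A}$ and $\mathcal{Q}$ be convex subsets of Euclidean spaces, with $\mathcal Q$ compact. If $\Phi$ is affine in each argument, then $\inf_{a\in\mathcal A}\max_{Q\in\mathcal Q}\Phi(a,Q)=\max_{Q\in\mathcal Q}\inf_{a\in\mathcal A}\Phi(a,Q)$.
\end{lem}

\begin{lem}[\cite{AMS,JST}]\label{lem:pilot}
With $O(\log^2(2nM)\log(1/\delta))$ bits and failure probability $\delta$, one can estimate $\F_2$ within a factor of $2$, and one can return the value of a uniformly random nonzero coordinate of $f$.
\end{lem}

We also use the standard inequality $\sum_y(\sqrt{\pi(y)}-\sqrt{\pi'(y)})^2\le\mathrm{KL}(\pi\|\pi')$. Divergences and entropies $\Ent(\cdot)$ are measured in nats.

\subsection{Revisiting the control variate of~\cite{PVK}}
Let $Y_1,\ldots,Y_n$ be $4$-wise independent signs. The estimator of~\cite{PVK} is $(\sum_if_iY_i)^2-\theta\sum_{i\ne j}Y_iY_j$ for a suitable constant $\theta$. Its error is $\sum_{i\neq j}(f_if_j-\theta)Y_iY_j$, so its variance is
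\begin{equation}\label{eq:pvk}
2\sum_{i\neq j}(f_if_j-\theta)^2 .
\end{equation}
For $\theta=(\F_1/n)^2$ this is at most $2(\F_2^2-\F_1^4/n^2)\le4\F_2(\F_2-\F_1^2/n)$. If every item occurs, the bound equals $4\F_2D$. If the items that occur form a small unknown part of the universe, the gain disappears. Theorem~\ref{thm:flat} restores it.

\section{Analysis}\label{sec:analysis}

\subsection{From a certificate to an estimator -- Proof of Theorem~\ref{thm:upper}}
Let $\Lambda=\lceil C_0L\rceil$ for a large absolute constant $C_0$. Put $q_0=\lceil\log_2(100\Lambda)\rceil$ and $q_1=q_0+J$. Algorithm~\ref{alg:block} sketches a block $A\subseteq[n]$ of items. It has $O(L^2)$ counters in $\Z^d$. Their final values can be recovered from residues modulo $2nM+1$, so it takes $O(L^3)$ bits.

\begin{algorithm}[h]
\caption{Sketch of a block $A$}\label{alg:block}
\begin{algorithmic}
\State \textbf{Initialize:} For each $r\in[\Lambda]$, choose independently
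\State \quad random functions $\mathrm{bin}_r:[n]\to[100\Lambda]$ and $s_r:[n]\to\{-1,+1\}$;
\State \quad for $q_0\le q\le q_1$, a set $S_{q,r}$ that contains each item independently with probability $2^{-q}$.
\State \textbf{Maintain:}
\State \quad the total $\sum_{i\in A}f_i$;
\State \quad the partial sums $\sum_{i\in A\cap S_{q,r}}f_i$, for all $q$ and $r$;
\State \quad the Tug-of-War counters $\sum_{i\in A:\,\mathrm{bin}_r(i)=t}s_r(i)f_i$, for all $r$ and $t$.
\end{algorithmic}
\end{algorithm}

\begin{lem}[Rough estimate]\label{lem:block}
There is an absolute constant $C_1$ such that the following holds for $0<\rho\le L^{-C_1}$. From the sketch of $A$ one can compute a number $\hat H$ with $|\hat H|\le|A|\,\|h\|_\infty$. If $f\in\cX^A$ is a fixed vector with $\Gamma(f)<\infty$ and
\begin{equation}\label{eq:load}
\sum_{i\in A}\min\{N(f_i-c)^2,\rho^2\}\le\Lambda\rho^2,
\end{equation}
then $|\hat H-H(f)|\la\rho\,\Gamma(f)$, except with probability at most $3n2^{-\Lambda}$.
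\end{lem}

\begin{proof}
We discard all values $x$ with $G(x)=\infty$. Call $x$ \textit{light} if $N(x-c)\le\rho$, and \textit{heavy} otherwise. A vector that satisfies~\eqref{eq:load} has at most $\Lambda$ heavy entries.

\medskip\noindent\textit{Step 1: a small basis for the light values.}
For light $x$, let $\nu(x)$ be the least number in $\{\rho,\rho/2,\ldots,\rho/2^J\}$ that is at least $N(x-c)$. Group the light values by $\nu$, and scan each group in order of increasing $G$. Keep $x$ unless $x-c$ is a $\{0,\pm1\}$-combination of the vectors $b-c$, where $b$ ranges over the values already kept from that group.

If $\kappa$ values are kept from a group, the corresponding vectors $b-c$ have distinct subset sums. Hence $2^\kappa\le(4M\kappa+1)^d$ and $\kappa=O(L)$. The set $\cB$ of all kept values thus has size $O(L^2)$. Every light $x$ has an expansion
\[
x-c=\sum_{b\in\cB}\alpha_b(x)(b-c),\qquad\alpha_b(x)\in\{0,\pm1\},
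\]
which uses only values $b$ with $\nu(b)=\nu(x)$ and $G(b)\le G(x)$. Set $\alpha(x)=0$ for heavy $x$.

For $z\in\cX^A$, let $t_b(z)=\sum_i\alpha_b(z_i)$ and $m_b(z)=\sum_i\alpha_b(z_i)^2$. If $z$ satisfies~\eqref{eq:load}, its light entries have $\sum_i\nu(z_i)^2\le5\Lambda\rho^2$. Therefore
\begin{equation}\label{eq:basis}
\nu(b)\sqrt{m_b(z)}\le\sqrt{5\Lambda}\,\rho,\qquad G(b)\sqrt{m_b(z)}\le\Gamma(z).
\end{equation}

\noindent\textit{Step 2: the decoder.}
Let $\lambda=10\sqrt{|\cB|+1}$. Call $z$ \textit{regular} if it satisfies~\eqref{eq:load} and the following two conditions.
\begin{itemize}
\item[(a)] For each $q$, the following holds for more than half of the $r$. No $i\in A\cap S_{q,r}$ has $z_i$ heavy, and for all $b$,
\[
\Big|\sum_{i\in A\cap S_{q,r}}\alpha_b(z_i)-2^{-q}t_b(z)\Big|\le\lambda\sqrt{2^{-q}m_b(z)}.
\]
\item[(b)] For each $i\in A$, the following holds for more than half of the $r$. Let $i'$ range over the other items of $A$ in the bin of $i$. No $z_{i'}$ is heavy, and $|\sum_{i'}s_r(i')\alpha_b(z_{i'})|\le\lambda\sqrt{m_b(z)}$ for all $b$.
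\end{itemize}
For the fixed vector $f$, each trial $r$ in (a) or (b) fails with probability at most $0.02$, by a union bound and Chebyshev's inequality. At least half of the $\Lambda$ trials fail with probability at most $2^\Lambda(0.02)^{\Lambda/2}\le2^{-\Lambda}$. So $f$ is regular except with probability $(n+J+1)2^{-\Lambda}\le3n2^{-\Lambda}$.

Among the regular vectors with the observed sketch, the decoder picks one, $z$, that minimizes $\Gamma$. It outputs $\hat H=H(z)$, or $0$ if there is no such vector. Assume from now on that $f$ is regular. Then $z$ exists and $\Gamma(z)\le\Gamma(f)$.

\medskip\noindent\textit{Step 3: consequences of equal sketches.}
For each $i$, some $r$ satisfies (b) for both $f$ and $z$. Their counters agree, so
\[
s_r(i)(f_i-z_i)=\sum_{i'}s_r(i')(z_{i'}-c)-\sum_{i'}s_r(i')(f_{i'}-c).
\]
Expanding the right side in the basis and using (b) and~\eqref{eq:basis} gives
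\begin{equation}\label{eq:close}
N(f_i-z_i)\la\rho\qquad\text{for all }i\in A.
\end{equation}

Put $\tau=t(f)-t(z)$ and $m_b=m_b(f)+m_b(z)$. For each $q$, choose an $r$ that satisfies (a) for both vectors, and let $\tau^{(q)}=\sum_{i\in A\cap S_{q,r}}(\alpha(f_i)-\alpha(z_i))$. The partial sums agree, so
\begin{equation}\label{eq:tau}
\sum_b\tau^{(q)}_b(b-c)=0,\qquad\big|\tau_b^{(q)}-2^{-q}\tau_b\big|\le2\lambda\sqrt{2^{-q}m_b}.
\end{equation}
Set $\tau^{(q_1+1)}=0$. This also satisfies~\eqref{eq:tau}, because $|\tau_b|\le m_b\le2n\le2^{q_1+1}$.

Let $E$ be the set of $i$ for which $f_i$ or $z_i$ is heavy, so that $|E|\le2\Lambda$. Let $\tau^*=\sum_{i\notin E}(\alpha(f_i)-\alpha(z_i))$. By Cauchy--Schwarz, $|\tau_b^*-\tau_b|\le\sqrt{2|E|m_b}$.

\medskip\noindent\textit{Step 4: the error is a combination of short exchanges.}
To a vector $\sigma\in\Z^{\cB}$ we associate a list of pairs. For each $b$ it has $\sigma_b$ copies of $(b,c)$ if $\sigma_b>0$, and $|\sigma_b|$ copies of $(c,b)$ otherwise. Its gain is $\langle\sigma\rangle=\sum_b\sigma_b(h(b)-h(c))$. By~\eqref{eq:basis}, if $|\sigma_b|\la\eta\sqrt{m_b}$ for all $b$, then the list has length $\la\eta\rho$ and weight $\la\eta\,\Gamma(f)$.

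For light $x$, let $\varepsilon(x)=h(x)-h(c)-\langle\alpha(x)\rangle$. Then
\begin{align*}
H(f)-H(z)={}&\sum_{i\notin E}\big(\varepsilon(f_i)-\varepsilon(z_i)\big)
+\Big[\sum_{i\in E}\big(h(f_i)-h(z_i)\big)+\big\langle\tau^*-2^{q_0}\tau^{(q_0)}\big\rangle\Big]\\
&+\sum_{q=q_0}^{q_1}2^q\big\langle\tau^{(q)}-2\tau^{(q+1)}\big\rangle .
\end{align*}
We bound the three parts in turn. Every exchange below has length $\la\rho$, which is less than $1$ if $C_1$ is large enough. So~\eqref{eq:cert} applies to each of them.
\begin{itemize}
\item The pair $(x,c)$ and the list of $-\alpha(x)$ form an exchange with gain $\varepsilon(x)$, length $\la\nu(x)$ and weight $\la G(x)$. Hence $|\varepsilon(x)|\la\nu(x)G(x)$. By Cauchy--Schwarz, the first sum has absolute value $\la\rho\,\Gamma(f)$.
\item The pairs $(f_i,z_i)$ for $i\in E$ and the list of $\tau^*-2^{q_0}\tau^{(q_0)}$ form an exchange, because the totals of $f$ and $z$ agree and~\eqref{eq:tau} holds. The coordinates of $\tau^*-2^{q_0}\tau^{(q_0)}$ have absolute value $\la\sqrt{m_b}$. With~\eqref{eq:close}, the exchange has length $\la\rho$ and weight $\la\Gamma(f)$. Its gain is the bracket.
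\item By~\eqref{eq:tau}, the list of $\tau^{(q)}-2\tau^{(q+1)}$ is an exchange with length $\la2^{-q/2}\rho$ and weight $\la2^{-q/2}\Gamma(f)$. So each of the $J+1$ terms of the last sum has absolute value $\la\rho\,\Gamma(f)$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $K=2^{j_0}$ be the least power of two that is at least $kL^{C_2}$, where $C_2\ge2C_1$ is fixed below. If $K\ge2^J$, we store $f$ itself.

Otherwise, choose a uniformly random injection from $[n]$ to the leaves of a complete binary tree of depth $J$. Identify each node with the block of items below it, and write $A',A''$ for the children of $A$. For a node $A$ at depth $j$, with $j_0\le j<J$, let $\hat H(A)$ be the estimate of Lemma~\ref{lem:block} with $\rho^2=k/2^j$. For a leaf, let $\hat H(A)$ be the exact value $H(f|_A)$, which can be read from its total.

At each depth $j$ with $j_0\le j<J$, choose $K$ independent uniformly random nodes $A_{j,1},\ldots,A_{j,K}$. Our estimate is
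\begin{equation}\label{eq:T}
T=\sum_{A\text{ at depth }j_0}\hat H(A)+\sum_{j=j_0}^{J-1}\frac{2^j}{K}\sum_{l=1}^K\Big(\hat H(A_{j,l}')+\hat H(A_{j,l}'')-\hat H(A_{j,l})\Big).
\end{equation}
Only the $O(KJ)$ blocks that occur in~\eqref{eq:T} are sketched, which takes $O(KL^4)$ bits. A block at depth $j$ has at most $2^{J-j}$ items, so $|T|\le(4J+1)n\|h\|_\infty\le5n^2\|h\|_\infty$.

Condition on the injection and the hash functions. The expectation of~\eqref{eq:T} telescopes to the sum over the leaves, which is $H(f)$. Thus $T$ is unbiased for every $f$. Its conditional variance is at most
\begin{equation}\label{eq:condvar}
\sum_{j=j_0}^{J-1}\frac{2^j}{K}\sum_{A\text{ at depth }j}\big(\hat H(A')+\hat H(A'')-\hat H(A)\big)^2 .
\end{equation}

Now suppose that $\Gamma(f)<\infty$ and $\sum_i\min\{N(f_i-c)^2,1\}\le k$. For a node at depth $j$, the left side of~\eqref{eq:load} has mean at most $k/2^j=\rho^2$. By Lemma~\ref{lem:chernoff}, \eqref{eq:load} fails with probability at most $e^{2-\Lambda}$. There are at most $4n$ nodes. So the conclusion of Lemma~\ref{lem:block} holds at all of them, except with probability $O(n^22^{-\Lambda})$. For large $C_0$, the exceptional event contributes at most $1$ to $\Var[T]$.

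Outside this event, the true values of $H$ cancel in each bracket of~\eqref{eq:condvar}. The inner sum is then $\la(k/2^j)\Gamma(f)^2$, and~\eqref{eq:condvar} is $\la(k/K)\Gamma(f)^2$. The implied exponent does not depend on $C_2$. For large $C_2$, the bound is at most $\Gamma(f)^2$.
\end{proof}

\subsection{From an estimator to a certificate -- Proof of Theorem~\ref{thm:main}}
The next lemma extracts an admissible pair from an arbitrary algorithm. The gauge measures what the memory knows about one coordinate. The function $G$ measures the noise which that coordinate adds to the output.

\begin{lem}\label{lem:extract}
Fix a $k$-bit estimator. There is a randomized way to present each $f\in\cX^n$ as a stream such that the following holds for every distribution $P$ on $\cX$. Let $h_i(x)$ be the mean of the output $T$ when $f_i=x$ and the other coordinates are independent with law $P$. Then there are admissible pairs $(N_i,G_i)$ for $h_i$, with $G_i$ finite, and points $c_i\in\cX$, such that
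\[
\sum_{i=1}^n\E_P[N_i(X-c_i)^2]\le32k,\qquad\sum_{i=1}^n\E_P[G_i(X)^2]\le\Var_P\Big[T-\sum_ih_i(f_i)\Big].
\]
\end{lem}

\begin{proof}
Let $Q=8ndM$, and let $Y_1,\ldots,Y_n$ be uniform on $\{-Q,\ldots,-1\}^d$, independent of each other and of $f$. The stream first adds the vector $-Y$ and then adds $v=Y+f$, each in a fixed order. Let $S$ consist of the seed and the memory after the first part. Then $T$ is a function of $S$ and $v$.

Fix $i$ and put $Z_i=(S,v_{<i},Y_{>i})$. Note that $f_i$ is independent of $(Z_i,Y_i)$. Let $\pi(y)=\Pr[Y_i=y\mid Z_i]$, a random distribution on $\Z^d$.

\medskip\noindent\textit{Step 1: the gauge.}
Define
\[
\Delta_i(u)^2=\E\sum_y\big(\sqrt{\pi(y+u)}-\sqrt{\pi(y)}\big)^2,\qquad N_i=4\Delta_i .
\]
This is a gauge by Minkowski's inequality. Given $Z_i$ and $f_i=x$, the law of $v_i$ is $\pi(\cdot-x)$. Let $\bar\pi$ be the law of $v_i$ given $Z_i$ alone. For independent $X,X'\sim P$, the mean squared distance between $\sqrt{\pi(\cdot-X)}$ and $\sqrt{\pi(\cdot-X')}$ is at most twice their mean squared distance to $\sqrt{\bar\pi}$. Hence
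\begin{align*}
\E[\Delta_i(X-X')^2]&\le2\,\E\big[\mathrm{KL}(\pi(\cdot-X)\|\bar\pi)\big]=2\big(\Ent(v_i\mid Z_i)-\Ent(Y_i\mid Z_i)\big)\\
&=2\big(\Ent(v_{\le i},Y_{>i}\mid S)-\Ent(v_{<i},Y_{\ge i}\mid S)\big).
\end{align*}
The entropy differences telescope over $i$, and their sum is
\[
\Ent(v\mid S)-\Ent(Y\mid S)\le nd\ln(Q+2M)-(nd\ln Q-k\ln2)\le\tfrac14+k\ln2\le k .
\]
Taking $c_i$ to be the best value of $X'$ proves the first inequality.

\medskip\noindent\textit{Step 2: the function $G_i$.}
Given $Z_i$, let $\phi(t)$ be the output when $v_i=t$, averaged over $f_{>i}$. Let $\bar\phi(y)=\sum_xP(x)\phi(y+x)$ and $\bar h_i=h_i-\E_P[h_i(X)]$. For $\pi(y)>0$ and $x\in\cX$, define $e(y,x)$ by
\begin{equation}\label{eq:e}
\phi(y+x)=\bar\phi(y)+\bar h_i(x)+e(y,x),
\end{equation}
and put $G_i(x)^2=\E[e(Y_i,x)^2]$. Since $\E[\phi(Y_i+x)]=h_i(x)$, we have
\begin{equation}\label{eq:meanzero}
\E\sum_y\pi(y)e(y,x)=0\qquad\text{for every }x\in\cX.
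\end{equation}
Reveal the seed and $Y$ first, and then $f_1,\ldots,f_n$ one at a time. The $i$-th increment of the Doob martingale of $T-\sum_lh_l(f_l)$ is exactly $e(Y_i,f_i)$. The increments are orthogonal, which proves the second inequality.

\medskip\noindent\textit{Step 3: admissibility.}
Take an exchange $(x_j,x_j')_{j=1}^r$ with $\ell=\sum_j\Delta_i(x_j-x_j')<1/4$. For $y\in\Z^d$, define a closed walk by $y_0=y$ and $y_j=y_{j-1}+x_j-x_j'$. Let $\beta(y)=\min_j\pi(y_j)$.

Suppose that $\beta(y)>0$. Since $y_{j-1}+x_j=y_j+x_j'$, Equation~\eqref{eq:e} expresses the value of $\phi$ at this point in two ways. We equate them and sum over $j$. The terms $\bar\phi(y_j)$ cancel because $y_r=y_0$. This leaves the following formula for the gain of $h_i$:
\begin{equation}\label{eq:cycle}
\mathrm{gain}=\sum_{j=1}^r\big(e(y_j,x_j')-e(y_{j-1},x_j)\big).
\end{equation}

Next, for each $j$ with $\pi(y_j)>0$,
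\[
\frac{\pi(y_j)-\beta(y)}{\sqrt{\pi(y_j)}}\le2\big(\sqrt{\pi(y_j)}-\sqrt{\beta(y)}\big)\le2\sum_{l=1}^r\big|\sqrt{\pi(y_l)}-\sqrt{\pi(y_{l-1})}\big| .
\]
By Minkowski's inequality, $\E\sum_y(\pi(y_j)-\beta(y))^2/\pi(y_j)\le4\ell^2$. Cauchy--Schwarz then gives $\E\sum_y\beta(y)\ge1-2\ell$. Together with~\eqref{eq:meanzero}, it also gives
\[
\Big|\E\sum_y\beta(y)e(y_j,x)\Big|=\Big|\E\sum_y\big(\pi(y_j)-\beta(y)\big)e(y_j,x)\Big|\le2\ell\,G_i(x).
\]
Multiply~\eqref{eq:cycle} by $\beta(y)$, sum over $y$ and take expectations. We obtain $(1-2\ell)\,|\mathrm{gain}|\le2\ell\times\mathrm{weight}$. Since $\ell<1/4$, this yields $|\mathrm{gain}|\le4\ell\times\mathrm{weight}$, which is~\eqref{eq:cert} for $N_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the second inequality, take a certificate as in the definition of $W_k$. By Lemma~\ref{lem:chernoff}, we have $\sum_i\min\{N(f_i-c)^2,1\}\le2k+\Lambda$ except with probability $e^{-\Lambda}$, under every $P\in\cP$. Apply Theorem~\ref{thm:upper} with $2k+\Lambda$ in place of $k$. Since $T$ is bounded, the exceptional event adds at most $1$ to the mean squared error.

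For the first inequality, let $V>V_k(h,\cP)$. Take an unbiased $k$-bit estimator whose mean squared error is at most $V$ under every $P\in\cP$. In Lemma~\ref{lem:extract}, each $h_i$ is then $h$ plus a constant. So every $(N_i,G_i)$ is admissible for $h$, and $\sum_i\E_P[G_i(X)^2]\le V$.

To an admissible pair $(N,G)$ with $G$ finite, and a point $c'\in\cX$, assign the cost function
\begin{equation}\label{eq:cost}
a(x)=\frac nkN(x-c')^2+\frac nVG(x)^2 .
\end{equation}
For every $P\in\cP$, one of the $n$ triples from the lemma has $\E_P[a(X)]\le33$. By Lemma~\ref{lem:minimax}, there is a random triple $(N_\omega,G_\omega,c_\omega)$, taking finitely many values, whose average cost $\bar a$ satisfies $\E_P[\bar a(X)]\le34$ for all $P\in\cP$ at once.

Let $\bar N=(\E_\omega N_\omega^2)^{1/2}$, which is a gauge, and let $\bar G=(\E_\omega G_\omega^2)^{1/2}$. For any exchange, Markov's inequality gives an $\omega$ for which its length and weight are at most three times those under $(\bar N,\bar G)$. Hence $(3\bar N,3\bar G)$ is admissible.

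It remains to choose a centre. Let $c$ minimize $\bar a$. The triangle inequality through $c_\omega$ gives
\begin{equation}\label{eq:centre}
\bar N(x-c)^2\le\frac{4k}n\,\bar a(x),\qquad\text{and also}\qquad\big(\bar G(x)+\bar G(c)\big)^2\le\frac{4V}n\,\bar a(x).
\end{equation}
Put $G'(c)=0$, and $G'(x)=3\bar G(x)+3\bar G(c)$ for $x\ne c$. Pairs $(x,x)$ can be deleted from an exchange, and no other pair loses weight when $3\bar G$ is replaced by $G'$. So $(3\bar N,G',c)$ is a certificate. By~\eqref{eq:centre}, its memory is $O(k)$ and its variance is $O(V)$ under every $P\in\cP$.

Finally, if $(N,G,c)$ is a certificate and $t\ge1$, then so is $(tN,G/t,c)$. A large constant $t$ gives $W_{Ck}(h,\cP)\le V$.
\end{proof}

\subsection{A control variate for every moment -- Proof of Theorem~\ref{thm:flat}}
\begin{proof}
For $m>0$, let $r(x)=x^p-m^{p-1}x$. This function has the same gain as $x^p$ on every exchange. Put $\gamma(0)=0$, and for $x>0$ put
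\[
\gamma(x)=m^{p-2}|x-m|+\one[p>2]\,|x-m|^{p-1}.
\]
We claim that, for $x>x'\ge0$,
\begin{equation}\label{eq:r}
|r(x)-r(x')|\le C_p\,(x-x'+m)\big(\gamma(x)+\gamma(x')\big).
\end{equation}
Since $|t^p-t|=O(|t-1|)$ on $(0,4]$, we have $|r|=O(m\gamma)$ on $[0,4m]$. This settles the case $x\le4m$. Let $x>4m$. If $x'\ge2m$, the derivative of $r$ is $O(\gamma(x))$ on $[x',x]$, and the claim follows. If $x'<2m$, then $|r(x)|=O(x\gamma(x))$ and $x\le2(x-x')$, while $|r(x')|=O(m\gamma(x'))$. This proves~\eqref{eq:r}. Consequently, for every $s>0$,
\[
N(u)=\big(|u|+m\one[u\neq0]\big)/s,\qquad G=C_p\,s\,\gamma,\qquad c=0
\]
is a certificate.

We choose $m$ and $s$ from an independent pilot sketch (Lemma~\ref{lem:pilot}). Let $ks^2$ be a factor-$2$ estimate of $\F_2$, and let $m$ be the median of $O(L)$ random nonzero frequencies. By Chebyshev's inequality, each sample is within $3\sqrt{D/\F_0}$ of $\mu$ with probability at least $8/9$. So $\F_0(m-\mu)^2\le9D$, except with probability $2^{-\Lambda}$. If the pilot returns no positive values, we set $m=s=1$. The estimate is unbiased for every outcome of the pilot, and a failure of the pilot adds at most $1$ to the variance.

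When the pilot succeeds, $m^2\F_0=O(\F_2)$, and hence $\sum_iN(f_i)^2=O(k)$. Also $\sum_{f_i\neq0}(f_i-m)^2\le10D$. For $p=2$ this gives $\sum_iG(f_i)^2=O(\F_2D/k)$.

If $D\le\mu^2\F_0/36$, then $|m-\mu|\le\mu/2$. For $p>2$ it follows that $\F_0|m-\mu|^{2p-2}=O(\mu^{2p-4}D)$. So for every $p$, the sum $\sum_iG(f_i)^2$ is at most a constant times the main term of the stated bound. Theorem~\ref{thm:upper} gives both upper bounds, after $k$ is multiplied by a constant.

For the lower bound, let $P(0)=2/3-\delta$, $P(1)=1/3$ and $P(2)=\delta$. Then $\F_2\le4n$, and $D$ is at most the number of entries equal to $2$. So $\E[\F_2D]\le4\delta n^2$.

Consider a certificate with $n\E_P[N(X-c)^2]=O(k)$. It has $N(1)\le N(1-c)+N(0-c)=O(\sqrt{k/n})$. The exchange $(1,0),(1,2)$ has length $2N(1)<1$ and gain $2-2^p\neq0$. So one of $G(0),G(1),G(2)$ is $\Omega(\sqrt{n/k})$, and $n\E_P[G(X)^2]=\Omega(\delta n^2/k)$. Theorem~\ref{thm:main} completes the proof.
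\end{proof}

\noindent\textbf{How to choose a certificate:}
The familiar worst-case bounds need only inequalities for single pairs. For $p\le2$, the choice $N(u)=|u|^{p/2}/s$, $G(x)=s|x|^{p/2}$ gives variance $\F_p^2/k$. For $p>2$, the choice $N(u)=|u|/s$, $G(x)=ps|x|^{p-1}$ gives variance $p^2\F_2\F_{2p-2}/k\le p^2n^{1-2/p}\F_p^2/k$, in agreement with~\cite{IW,Ganguly}. Theorem~\ref{thm:flat} first subtracts a linear function. The next section uses longer exchanges.

\section{From theory to examples}\label{sec:examples}
In each example, $c=0$, and $G=\infty$ outside the listed values. The upper bounds come from Theorem~\ref{thm:upper}. They hold for every stream with these values, up to the additive $1$, provided the counts used to set $\epsilon$ are known up to a constant factor. The lower bounds come from Theorem~\ref{thm:main}.

\subsection{Frequencies in a window:}
Let $h(x)=x^2$, and suppose that all nonzero frequencies lie in $\{a,\ldots,a+w\}$, where $a\ge1$ and $w\ge2$.

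\subsubsection*{Upper bound:}
Write $x=a\one[x\ne0]+\xi(x)$ with $0\le\xi(x)\le w$. Consider an exchange with $r$ unequal pairs. Let $I$ and $\Xi$ be the gains of $\one[x\neq0]$ and $\xi$. Then $aI+\Xi=0$ and $|\Xi|\le rw$. Since $I$ is an integer, $a^2|I|\le a^2I^2\le r^2w^2$. The gain of $x^2$ is $-a^2I$ plus the gain of $\xi^2$, so its absolute value is at most $2r^2w^2$.

Thus $N(u)=\epsilon\one[u\ne0]$ and $G(x)=(2w^2/\epsilon)\one[x\neq0]$ form a certificate. With $\epsilon^2=k/\F_0$, the variance is $4\F_0^2w^4/k$.

\subsubsection*{Lower bound:}
Let each item occur with probability $\varrho$, with a uniform frequency in the window, and let $k\le\varrho n/C$. Put $u=\lceil w/4\rceil$. For a constant fraction of the window, $x$ and $x+2u$ both lie in it. Averaging $N(u)\le N(x-c)+N(x+u-c)$ over these $x$ gives $N(u)^2=O(k/(\varrho n))$.

The exchange $(x,x+u),(x+2u,x+u)$ has gain $2u^2$. Hence $G(x)+2G(x+u)+G(x+2u)\ge u^2/N(u)$. The variance is therefore $\Omega((\varrho n)^2w^4/k)$.

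\subsubsection*{Insight:}
The optimal variance does not depend on $a$, even when the support is unknown. By~\eqref{eq:pvk}, the average of $k$ copies of the estimator of~\cite{PVK} has variance $\Omega(n^2a^2w^2/k)$ already for $\varrho=1$, for any fixed coefficient $\theta$.

\subsection{Three frequencies:}
Let $h(x)=x^2$, and let the frequencies lie in $\{0,a,b\}$, where $0<a<b$ are coprime. Put $\kappa=a(b-a)/b$.

\subsubsection*{Upper bound:}
In any exchange, the net numbers of $a$'s and $b$'s are $jb$ and $-ja$ for some integer $j$. There are at least $|j|b$ unequal pairs, and the gain is $-jb^2\kappa$. So $N(u)=\epsilon\one[u\neq0]$ and $G(x)=(\kappa/\epsilon)\one[x\ne0]$ form a certificate. With $\epsilon^2=k/\F_0$, the variance is $\F_0^2\kappa^2/k$. If $\epsilon b\ge1$, every exchange with nonzero gain has length at least $1$, and we may take $G=0$ on all three values.

\subsubsection*{Lower bound:}
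Let $P$ be uniform on $\{0,a,b\}$ and let $k\le n/(Cb^2)$. Every difference of two of these values has gauge $O(\sqrt{k/n})$. Take $a$ copies of $(a,b)$ and $b-a$ copies of $(a,0)$. This exchange forces $G=\Omega(\kappa\sqrt{n/k})$ at one of the three values. The variance is therefore $\Omega(n^2\kappa^2/k)$.

\subsubsection*{Insight:}
Here~\eqref{eq:pvk} gives variance $\Omega(n^2b^4/k)$, which exceeds the optimum by a factor of order at least $b^2$. The optimal variance also has a threshold: it falls to $O(1)$ once the memory passes $\tilde\Theta(n/b^2)$.

\subsection{Inner product of two sets:}
Let $d=2$ and $h(x)=x_1x_2$, with $f_i\in\{0,1\}^2$. The streams describe two sets $A,B\subseteq[n]$, and $H(f)=|A\cap B|$.

\subsubsection*{Upper bound:}
In an exchange with gain $j$, the patterns $11$, $10$ and $01$ have net counts $j$, $-j$ and $-j$. Take $N(u)=\epsilon|u_1-u_2|$. Let $G=1/\epsilon$ on the rarest of these three patterns, and $G=0$ on the other patterns. The length is at least $\epsilon|j|$ and the weight is at least $|j|/\epsilon$, so this is a certificate. With $\epsilon^2=k/|A\triangle B|$, the variance is
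\[
\frac{|A\triangle B|\cdot\min\{|A\cap B|,\ |A\setminus B|,\ |B\setminus A|\}}{k}.
\]

\subsubsection*{Lower bound:}
Let $P(00)\ge1/2$ and, by symmetry, $P(10)\ge P(01)$. Let $k\le nP(10)/C$. Then $N((1,0))^2=O(k/(nP(10)))$. The exchange $(11,01),(00,10)$ has gain $1$, so $G^2=\Omega(nP(10)/k)$ on some pattern. The variance is $\Omega(n^2P(10)\min_xP(x)/k)$, where $x$ ranges over the four patterns. This matches the upper bound.

\section{Conclusion}\label{sec:conclusion}
Up to polylogarithmic factors in memory, the best variance for an additive statistic of turnstile streams is determined by the exchanges that preserve $\F_1$. Tug-of-War counters with multilevel control variates attain it.

Several questions remain: \textit{a)} to remove the polylogarithmic gap in Theorem~\ref{thm:main}; \textit{b)} to decode in polynomial time for natural classes of certificates; \textit{c)} to find the corresponding characterization for algorithms that see only insertions, or that make several passes.

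\section{Appendix}
\subsection{Biased estimators -- Proof of Theorem~\ref{thm:biased}:}
\begin{proof}
For the second inequality, apply Theorem~\ref{thm:main} to $g$. The bound on $\|g\|_\infty$ changes $L$ by at most a constant factor. The estimator is unbiased for $\sum_ig(f_i)$ given $f$, so the two squared errors in the definition of $B_k$ add.

For the first inequality, let $U>U_k(h,\cP)$. Take an estimator with mean squared error at most $U$ under every $P\in\cP$, and feed it the streams of Lemma~\ref{lem:extract}. Clipping the output, we may assume that $|T|\le n\|h\|_\infty$.

\medskip\noindent\textit{Step 1: three fixed distributions.}
Fix $P,P',P''\in\cP$. For $t\in[0,1]$ let $P_t=\frac12\big(P+(1-t)P'+tP''\big)$, which lies in $\cP$. The bias $\E_{P_t}[T]-n\E_{P_t}[h(X)]$ is a polynomial in $t$ with absolute value at most $\sqrt U$ on $[0,1]$. So its derivative has absolute value at most $2\sqrt U$ at some $t$.

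Apply Lemma~\ref{lem:extract} to this $P_t$. Put $\bar h_i=h_i-\E_{P_t}[h_i(X)]$ and $g=\frac1n\sum_i\bar h_i$. The derivative of the bias equals $\frac n2(\E_{P''}-\E_{P'})[(g-h)(X)]$. Hence
\begin{equation}\label{eq:osc}
n\,(\E_{P''}-\E_{P'})[(h-g)(X)]\le4\sqrt U .
\end{equation}

Let $G_i'=G_i+|\bar h_i|$. The pair $(N_i,G_i')$ satisfies~\eqref{eq:cert} for $\bar h_i$ on \textit{every} exchange. Indeed, the gain never exceeds the weight in absolute value, which covers the exchanges of length at least $1$.

The sum $\sum_i\bar h_i(f_i)$ is the orthogonal projection of $T-\E_{P_t}[T]$ onto sums of functions of single coordinates. Therefore $\sum_i\E_{P_t}[G_i'(X)^2]\le2\Var_{P_t}[T]\le2U$. Let $a$ be the average over $i$ of the cost~\eqref{eq:cost} of $(N_i,G_i',c_i)$, with $U$ in place of $V$. Since $P\le2P_t$, we have $\E_P[a(X)]\le68$. Together with~\eqref{eq:osc}, this gives
\[
\Phi:=\E_P[a(X)]+\frac{n}{\sqrt U}(\E_{P''}-\E_{P'})[(h-g)(X)]\le72 .
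\]

\noindent\textit{Step 2: all distributions at once.}
The quantity $\Phi$ is affine in $(a,g)$ and affine in $(P,P',P'')\in\cP^3$. By Lemma~\ref{lem:minimax}, some finite mixture of the tuples $(\bar h_i,N_i,G_i',c_i)$ from Step 1 has $\Phi\le73$ for all $(P,P',P'')$.

Write this mixture as $(h_\omega,N_\omega,G_\omega,c_\omega)$, and now let $g=\E_\omega h_\omega$. Define $\bar a$, $\bar N$ and $\bar G$ as in the proof of Theorem~\ref{thm:main}. Taking $P'=P''$ shows that $\E_P[\bar a(X)]\le73$ for all $P\in\cP$. Since $\bar a\ge0$, the quantity $n\E_P[(h-g)(X)]$ varies by at most $73\sqrt U$ over $\cP$.

Each $(N_\omega,G_\omega)$ satisfies~\eqref{eq:cert} for $h_\omega$ on every exchange. Averaging over $\omega$ and applying Cauchy--Schwarz shows that $(\bar N,\bar G)$ is admissible for $g$. Choosing a centre as in~\eqref{eq:centre} gives $W_{Ck}(g,\cP)=O(U)$. Moreover $|g|\le\bar G$, so $n\Var_P[g(X)]\le73U$ for all $P\in\cP$.

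Finally, add a constant to $g$ so that $\E_P[(h-g)(X)]=0$ for one $P\in\cP$. This changes no gain and no variance, and afterwards $\|g\|_\infty\le5n\|h\|_\infty$. For every $P\in\cP$,
\[
\E_P\Big[\Big(\sum_ig(f_i)-n\E_P[h(X)]\Big)^2\Big]=n\Var_P[g(X)]+n^2\big(\E_P[(g-h)(X)]\big)^2\le(73+73^2)\,U .
\]
Hence $B_{Ck}(h,\cP)=O(U)$.
\end{proof}

\end{document}
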